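# Each Vetoed Rank Buys One Exponential: The Lifetime of a Non-Greedy Agent among Sparse Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that keeps randomising in the limit can protect itself by giving probability zero to its $v$ lowest-ranked actions. We determine how much protection this gives in a $d$-dimensional gridworld where each cell is a pit with small probability $p$. For $v<d$, perfect safety is lost at a sharp world size, which comes from bootstrap percolation. Beyond that size, the optimal expected lifetime is a tower of exponentials of height exactly $v+1$, and we identify the leading term at the top of the tower, in every dimension $d\ge2$ and for every $v$. In the plane, the lifetime is $\exp(p^{-3/4+o(1)})$ with no veto, $\exp\exp((\pi^2/12+o(1))/p)$ with one, and infinite with two. For $v\le1$, attaining these values requires travelling exponentially far to an unusually safe region.

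## 1 Introduction

An agent that stops randomising can be predicted, while an agent that never stops can walk off a cliff. Åslund, El Mhamdi, Guerraoui and Maurer [1] resolve this conflict with restricted rank-based randomised (RRR) exploration: the agent stays non-greedy, but its lowest ranks receive probability zero. We say that these ranks are *vetoed*. Their example is a five-action gridworld with a rectangular cliff, where one veto suffices. They point out that the right number of vetoes depends on the environment. We ask: *what is a given number of vetoes worth when the hazards are rare but scattered?*

Picture a patrol robot with one veto. A single pit does not trouble it. Two diagonally adjacent pits are different, because two cells touch both of them, and from those cells the robot cannot veto both fatal moves. It must avoid these cells too, which may make further cells unsafe. In this way $n$ pits on a diagonal rule out an $n\times n$ square. Rectangles are the only finite connected shapes at which the spreading stops. Among random pits in a large world it does not stop, and the question becomes how long the robot can last.

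**Previous work.** Singh et al. [2] proved convergence of RRR learning, and [1] treats time-dependent ranks and interruptions. The safety guarantee in [1, Lemma 6.1] assumes that enough ranks have been vetoed. It does not cover the case of too few.

The spreading process above is bootstrap percolation. Its threshold was determined in [3–9], and we use the final result as an input. Balister, Bollobás and Smith [10] found the time the process takes to fill a square. Our Lemma 6.1 is a cruder estimate of that kind in every dimension. Threshold closures are known to describe winning regions, for games on random boards [11] and for planning when an adversary removes actions [12], so we claim no novelty for the elementary Lemma 3.1. Values of MDPs in random lattice environments are studied in [13]. The idea that a survivor should travel to a large clearing comes from the theory of uncontrolled motion among obstacles [14]. We know of no published asymptotics for the optimal lifetime studied here.

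**Contributions.** For the optimal expected lifetime $V$ in $\mathbb Z^d$, we prove that the following hold with probability tending to one as $p\to0$. Here $\log_{(k)}$ is the $k$-fold logarithm and $\lambda(d,r)$ is the bootstrap percolation constant.

| Vetoed ranks | Optimal lifetime |
|---|---|
| $v=0$, e.g. $\epsilon$-greedy | $\log V=p^{-(d+1)/d^2+o(1)}$ |
| $v=1$ | $\log\log V\sim(1+1/d)\,\lambda(d,2)\,p^{-1/(d-1)}$ |
| $2\le v<d$ | $\log_{(v+1)}V\sim\lambda(d,v+1)\,p^{-1/(d-v)}$ |
| $v\ge d$ | $V=\infty$ |

Section 2 defines the model, and Section 3 identifies the unsafe cells. Section 4 shows how to steer an agent whose vetoes are partly spent on avoiding obstacles. Section 5 finds a safe region to steer it to. Section 6 bounds the lifetime of every policy from above. Section 7 combines these steps in a theorem that also covers finite worlds. The proofs of the intermediate results are in the Supplementary Material.

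## 2 Background

Fix $d\ge2$. Paths and connectivity refer to nearest neighbours in $\mathbb Z^d$. Distances and diameters use the maximum norm $\|\cdot\|$, unless we say *graph distance*.

**Definition 2.1.** (Pit world) Each cell of $\mathbb Z^d$ is a *pit* independently with probability $p$. The world is $G=[-N,N]^d\cap\mathbb Z^d$, with $1\le N\le\infty$. The agent starts at the origin and has $2d+1$ actions: move to a neighbour, or stay. A move into the outer wall leaves it in place. Its *lifetime* $\zeta$ is the first time it occupies a pit.

**Definition 2.2.** (Admissible policy) A *profile* is a non-uniform probability vector $T(1)\ge\dots\ge T(2d+1)$. Let $v$ be its number of zero entries and $\mu$ its smallest positive entry. Let $\Pi_T$ be the convex hull of its permutations. A policy is *admissible* if its action distribution lies in $\Pi_T$ after every history. It may depend on the whole configuration of pits. For a given configuration, $V$ is the supremum of $\mathbb E\zeta$ over admissible policies.

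This is the quantity that a patient RRR learner optimises. Give reward 1 for each step begun alive, and make the pits terminal. The fixed-point equation of [1, 2] becomes

$$Q(x,a)=1+\gamma\sum_iT(i)\,Q^{(i)}(x'),\tag{1}$$

where $a$ leads from $x$ to $x'$, $Q^{(i)}(x')$ is the $i$th largest Q-value at $x'$, and $Q=0$ at pits.

**Proposition 2.1.** *In a finite pit world, for all $\gamma$ sufficiently close to 1, the RRR policy that ranks actions by the solution of (1) has expected lifetime $V$.*

The proof is in Supplementary Material A. From now on $d$ and $T$ are fixed, and $N$ may depend on $p$. "With high probability" (whp) refers to the pits, as $p\to0$. Constants may depend on $d$, $T$ and the fixed parameters $\varepsilon,\delta$ introduced below.

## 3 Unsafe cells

**Definition 3.1.** (Marking) To run the marking process *inside* a set $W$, mark the pits of $W$ at time 0. At each later step, mark every cell of $W$ that has at least $v+1$ marked neighbours. Let $[W]$ be the set of cells eventually marked. We say that $W$ *fills* if $[W]=W$. Let $\tau(x)\le\infty$ be the time at which $x$ is marked inside $G$.

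**Lemma 3.1.** *(1) Some admissible policy avoids the pits forever with probability one if and only if $\tau(0)=\infty$.*

*(2) For an integer $t\ge1$, let $S_t$ be the number of steps spent alive in $\{\tau\le t\}$. From any starting cell and under any admissible policy,*

$$\mathbb P(S_t>kt)\le(1-\mu^t)^k\quad(k=0,1,\dots),\qquad \mathbb ES_t\le t\mu^{-t}.$$

The proof is in Supplementary Material A. The marking process is $(v+1)$-neighbour bootstrap percolation, about which we use the following published result.

**Theorem 3.2.** ([7–9]) *Let $1\le v<d$. There is an explicit constant $\lambda=\lambda(d,v+1)>0$, with $\lambda(2,2)=\pi^2/18$, such that the following hold for every $\varepsilon>0$. Let $B$ be a cube of side $n\to\infty$.*

1. *If $\log_{(v)}n\ge(1+\varepsilon)\lambda p^{-1/(d-v)}$, then $B$ fills with probability tending to one.*
2. *If $\log_{(v)}n\le(1-\varepsilon)\lambda p^{-1/(d-v)}$, then with probability tending to one every connected component of $[B]$ has diameter less than $\log^2n$.*

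Part (2) is the form in which [9] proves its lower bound on the critical probability, there with a constant multiple of $\log n$ as the diameter. By monotonicity, both limits are uniform over the stated ranges of $p$.

**Definition 3.2.** (Critical length) Writing $\exp_{(v)}$ for the $v$-fold exponential, let

$$\ell(a)=\begin{cases}p^{-a/d}&v=0,\\ \exp_{(v)}\big(a\lambda p^{-1/(d-v)}\big)&1\le v<d.\end{cases}$$

Put $\ell=\ell(1)$ and $g=\min\{\log N,\ell\}$. Note that $\ell(a)=\ell^a$ when $v\le1$.

## 4 Steering

In a large world every cell is unsafe. The agent can still choose a region $W$, avoid $[W]$, and try not to leave $W$. Next to $[W]$ its vetoes may be used up, so that it has no control over its direction. The next lemma shows that this costs little if the obstacles form small groups.

**Definition 4.1.** (Clean region) Join two cells of $[W]$ if their distance is at most 4, and call the resulting components *groups*. For $M\ge1$, a finite set $W$ is *$M$-clean* if every group has diameter at most $M$.

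**Lemma 4.1.** *There is a constant $c>0$ with the following property. Let $W\subset(-N,N)^d$ be $M$-clean. Suppose that a path in $W\setminus[W]$ joins the origin to a cell $z$. Suppose that the path has distance at least $\Delta_0$ from $W^c$, and that $z$ has distance at least $\Delta_1$ from $W^c$. Then*

$$V\ge\Big(1-c^{-1}|W|^2e^{-c\Delta_0/M}\Big)\,\frac{c\,e^{c\Delta_1/M}}{|W|}.$$

The proof, in Supplementary Material B, builds a reversible walk whose potential is flat wherever the agent may lack control. It assumes nothing about the shape of the obstacles. This matters for $v\ge2$, where they need not be boxes.

## 5 Refuges

Let $v<d$, fix $\varepsilon\in(0,1/4)$, and put $w=\lfloor\ell(1-\varepsilon)/7\rfloor$. We consider a coarse lattice of *sites* $u\in\mathbb Z^d$. For a finite set $S$ of sites, let

$$W(S)=\bigcup_{u\in S}\big(wu+[-2w,2w]^d\big).$$

**Lemma 5.1.** *There are a number $M=O(\log^4w)$ and a translation-invariant notion of a good site, which is a decreasing event of the pits in $wu+[-3w,3w]^d$, such that:*

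1. *a given site is good whp;*
2. *if all sites of $S$ are good, then $W(S)$ is $M$-clean;*
3. *whp, $0\notin[W(S)]$ for every finite set $S$ of good sites.*

So the surroundings of the origin are clean up to distance about $w$. Far away there are much larger clean regions, and for $v\le1$ they change the leading term of the answer.

**Lemma 5.2.** *Let $v\le1$ and $N\ge\ell^{1+\delta}$, with $\delta>0$ fixed. Whp there are a set $W$ and a path satisfying the hypotheses of Lemma 4.1, with $M$ as in Lemma 5.1 and*

$$\log|W|=O(\ell^{1-2\varepsilon}),\qquad\Delta_0=w,\qquad\Delta_1=\ell^{-\varepsilon}g^{1/d}w.$$

Both lemmas are proved in Supplementary Material C.

## 6 Limits on survival

An infinite world contains arbitrarily large pit-free regions. An upper bound must therefore show that they are too far away to be worth the journey. Let $v<d$, and define the increasing function

$$F(y)=\begin{cases}\ell^{3\varepsilon}\,(\ell y^{1/d}+y)&v\le1,\\ \big(3\,\ell(1+\varepsilon)\,y\big)^d&v\ge2.\end{cases}$$

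**Lemma 6.1.** *There is $\eta=\eta(p)\to0$ such that, for small $p$ and every $y\ge1$, there is an $n\le F(y)$ for which a cube of side $n$ fills within time $F(y)$ with probability at least $1-\eta^y$.*

**Lemma 6.2.** *Let $N\ge\ell(1+\delta)$ and $3\varepsilon<\delta$. There is a constant $\beta$ such that whp*

$$V\le\sum_{j\ge0}\exp\big(\beta F(y_j)+1-2^{j-1}\big),\qquad y_j=\min\{\log N,\ \beta F(1)+j\}.$$

The proofs are in Supplementary Material D and E.

## 7 The optimal lifetime

**Theorem 7.1.** *Fix $d\ge2$, a profile with $v$ vetoed ranks, and $\delta\in(0,1)$. The following hold whp.*

1. *If $v\ge d$, or if $v<d$ and $N\le\ell(1-\delta)$, then some admissible policy never falls into a pit.*
2. *If $v\le1$ and $\ell(1+\delta)\le N\le\infty$, then*
$$\log V=\ell^{1+o(1)}\min\{\log N,\ell\}^{1/d}.$$
3. *If $2\le v<d$ and $\ell(1+\delta)\le N\le\infty$, then*
$$\log_{(v+1)}V=\big(\lambda(d,v+1)+o(1)\big)\,p^{-1/(d-v)}.$$

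*Proof.* Fix an arbitrary $\varepsilon\in(0,\delta/4)$.

(1) Suppose $v\ge d$. Whp the cube $\{0,1\}^d$ has no pit. Each of its cells has only $d$ neighbours outside it, so none of them can be the first to be marked. Now suppose $v<d$ and $N\le\ell(1-\delta)$. Then $G\subset W(\{0\})$ for small $p$, so Lemma 5.1 gives $0\notin[G]$ whp. In both cases Lemma 3.1(1) applies.

(2) Here $w/M=\ell^{1-\varepsilon-o(1)}$, so the set in Lemma 5.2 has $\log|W|=o(w/M)$. Lemma 4.1 gives $\log V\ge\ell^{1-3\varepsilon}g^{1/d}$.

For the upper bound, $F(1)\le2\ell^{1+3\varepsilon}$ implies $y_j\le\ell^{4\varepsilon}g+j$. Since $1\le g\le\ell$,

$$\beta F(y_j)\le H(g^{1/d}+j),\qquad H=2\beta\ell^{1+7\varepsilon}.$$

We have $\max_j(Hj-2^{j-2})=O(H\log H)$ and $\sum_je^{-2^{j-2}}<\infty$. Lemma 6.2 therefore gives

$$\log V\le Hg^{1/d}+O(H\log H)\le\ell^{1+8\varepsilon}g^{1/d}.$$

(3) Apply Lemmas 5.1 and 4.1 with $W=W(\{0\})$, $z=0$ and $\Delta_0=\Delta_1=w$. This gives $\log V\ge\ell(1-\varepsilon)^{1/2}$.

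For the upper bound, there is $H=\ell(1+\varepsilon)^{O(1)}$ such that

$$\beta F(y_j)\le H(j+1)^d\le H^2+(j+1)^{2d}.$$

Lemma 6.2 gives $\log V\le H^2+O(1)$. Now take $v$ further logarithms. Since $v\ge2$, fixed powers of $\ell(1\pm\varepsilon)$ do not affect the leading term. ∎

Taking $N=\infty$ gives the table in Section 1. For the five-action gridworld of [1], it reads as follows.

**Corollary 7.1.1.** *In $\mathbb Z^2$, whp,*

$$V=\begin{cases}\exp\big(p^{-3/4+o(1)}\big)&T(5)>0,\\ \exp\exp\big((\pi^2/12+o(1))/p\big)&T(4)>T(5)=0,\\ \infty&T(4)=0.\end{cases}$$

*Remark.* Adding pits can only decrease $V$. Letting the density tend to zero in Theorem 7.1 thus shows that, for $N=\infty$ and $v<d$, $V$ is almost surely finite at *every* $p>0$.

*Remark.* Part (2) shows that migration is necessary. If $\log N=\ell^{o(1)}$, the best possible value of $\log V$ is $\ell^{1+o(1)}$. The exponent $1+1/d$ becomes available only when $N\ge\exp(\ell^{1-o(1)})$.

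*Remark.* A policy that keeps every action above a fixed positive probability is admissible for some $\epsilon$-greedy profile. The upper bound for $v=0$ applies to it, however small that probability is. This includes the RRR-mellowmax strategy of [1] whenever its parameters and the range of its Q-values give such a floor, uniformly in $p$.

## 8 Concluding remarks

Among sparse hazards, the leading order of the lifetime depends only on how many ranks are exactly zero. The sizes of the other probabilities do not enter. Each veto adds one exponential until the number of vetoes reaches the dimension, at which point the agent is safe forever.

Our results concern the limiting policy of an uninterrupted agent with correct perception. They do not bound accidents during training. They are also asymptotic, and should not be read as numerical predictions at moderate densities. It remains open whether the exponent $1+1/d$ persists for $v\ge2$ once $\ell$ is replaced by the exact critical length. Another open question is how much of the tower survives in the infected MDPs of [1], where an adversary controls some observations.

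# Supplementary Material

We use the basic theory of electrical networks [15, Chapter 2], together with the Harris and van den Berg–Kesten (BK) inequalities and planar site duality [16]. A $*$-path in a planar grid is a path that may also take diagonal steps.

We also use two standard facts about the case $v=1$ [3].

- **(B1)** A finite set that is closed under the marking rule of $\mathbb Z^d$ is a union of boxes at pairwise graph distance at least 3.
- **(B2)** If a cube of side at least $k$ fills, then it contains a box that fills and has longest side in $[k,2k]$.

## A Rankings and unsafe cells

*Proof of Proposition 2.1.* Since $T$ is non-increasing,

$$\sum_iT(i)Q^{(i)}(x)=\max_{\pi\in\Pi_T}\sum_a\pi(a)Q(x,a).$$

Thus (1) is the optimality equation for admissible policies. Ranking by its solution maximises $\mathbb E\sum_{t<\zeta}\gamma^t$. For each policy, this quantity increases to $\mathbb E\zeta$ as $\gamma\uparrow1$. Hence a stationary ranking that is optimal along some sequence $\gamma\uparrow1$ has expected lifetime $V$. There are finitely many stationary rankings, so for $\gamma$ close enough to 1 only such rankings are optimal. ∎

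*Proof of Lemma 3.1.* Suppose $1\le\tau(x)<\infty$. At least $v+1$ actions lead from $x$ to cells with smaller $\tau$, and every distribution in $\Pi_T$ gives these actions total probability at least $\mu$. So, whatever the history, the agent falls within $\tau(x)$ steps with probability at least $\mu^{\tau(x)}$.

If $\tau(x)=\infty$, then at most $v$ actions lead to cells with finite $\tau$, and they can all be vetoed. This proves (1).

For (2), begin a trial of length $t$ whenever the agent is alive in $\{\tau\le t\}$ and no trial is running. Each trial is fatal with conditional probability at least $\mu^t$. The event $S_t>kt$ requires surviving $k$ trials. Summing the resulting tail bound gives the bound on the expectation. ∎

## B A reversible admissible walk

*Proof of Lemma 4.1.*

**Available distributions.** Let $A'$ be a set of at least $2d+1-v$ actions. Averaging the permutations of $T$ supported in $A'$ shows that the uniform distribution on $A'$ lies in $\Pi_T$.

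Since $T$ is not uniform, the differences of its permutations span all vectors with zero sum. So $\Pi_T$ has full dimension in the simplex, and it contains a neighbourhood of its barycentre, the uniform distribution on all actions. Fix $\theta>1$ such that $\Pi_T$ contains every distribution whose $2d$ move probabilities lie between $\theta^{-1}/(2d+1)$ and $\theta/(2d+1)$, with $2d\theta<2d+1$.

**The potential.** Call a cell of $W\setminus[W]$ *constrained* if it has a neighbour in $[W]$. Give a lattice edge length 0 if it has a constrained endpoint, and length 1 otherwise. Let $h(x)$ be the least length of a lattice path from $x$ to $W^c$. Then $h$ changes by at most 1 along any edge, and it does not change along an edge at a constrained cell.

On a path of length 0, at least every second cell is constrained. The neighbours in $[W]$ of successive constrained cells are within distance 4, so they all belong to one group. Such a path therefore has diameter at most $M+4$. A path of length $h$ consists of $h$ unit edges and $h+1$ pieces of length 0. Hence

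$$h(x)\ge\frac{\operatorname{dist}(x,W^c)}{M+5}-1\ge\frac{\operatorname{dist}(x,W^c)}{6M}-1.\tag{2}$$

**The policy.** A cell $x\in W\setminus[W]$ has $j(x)\le v$ neighbours in $[W]$. For each neighbour $y\notin[W]$, put

$$\kappa(x,y)=\theta^{h(x)+h(y)},\qquad\nu(x)=(2d+1-j(x))\,\theta^{2h(x)}.$$

The agent moves to $y$ with probability $\kappa(x,y)/\nu(x)$, and stays with the remaining probability.

At a constrained cell, this is the uniform distribution on the $2d+1-j(x)$ actions that avoid $[W]$. At any other cell, the move probabilities are $\theta^{h(y)-h(x)}/(2d+1)$. In both cases the distribution lies in $\Pi_T$. Until it leaves $W$, the agent meets no pit, and it performs the network walk with conductances $\kappa$ and loops that bring the vertex weights to $\nu$.

**The estimate.** The edges leaving $W$ have total conductance at most $\kappa_\partial=2d\theta|W|$. This bounds the effective conductance from any cell to $W^c$.

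We may assume the given path is self-avoiding. Its resistance is then at most $|W|\theta^{-2h_0}$, where $h_0$ is the minimum of $h$ on it. If $z\ne0$, decomposing the walk into excursions from the origin gives

$$\mathbb P(\text{leave }W\text{ before visiting }z)\le\frac{\mathcal C_{\rm eff}(0\leftrightarrow W^c)}{\mathcal C_{\rm eff}(0\leftrightarrow W^c\cup\{z\})}\le\kappa_\partial|W|\theta^{-2h_0}.$$

If $z=0$, this probability is zero.

Starting from $z$, the expected number of visits to $z$ before leaving $W$ is

$$\frac{\nu(z)}{\mathcal C_{\rm eff}(z\leftrightarrow W^c)}\ge\frac{\theta^{2h(z)}}{\kappa_\partial},$$

where the left side is infinite if the walk cannot leave. Combining the last two bounds with (2) proves the lemma. ∎

## C Clean regions and refuges

*Proof of Lemma 5.1.* For $v=0$, call $u$ good if its cube $wu+[-3w,3w]^d$ has no pit, and take $M=1$. Since $pw^d\to0$, all three claims follow.

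Let $v\ge1$. Put $L=\lfloor\ell(1-\varepsilon)\rfloor$, $m=\lceil\log^2L\rceil$ and $M=m(m+3)$. A *clump* is a finite, non-empty, connected set that fills. For finite $W$, every component of $[W]$ is a clump.

We first recall an observation from [5]: *a clump of diameter at least $m$ contains a clump with diameter in $[m,2m]$.* To see this, add its cells one at a time in the order in which they are marked. At each stage every component is a clump, and one addition raises the largest diameter from $s$ to at most $2s+2$.

A *chain* is a sequence of $m$ pairwise disjoint clumps of diameter less than $m$, with consecutive clumps at distance at most 4. Call $u$ *good* if its cube contains no chain and no clump of diameter at least $m$. This is a decreasing event.

**Claim (2).** For small $p$ we have $2m\le M\le w$. Every subset of $W(S)$ of diameter at most $w$ lies in the cube of a good site. By the observation above, all components of $[W(S)]$ have diameter less than $m$. No $m$ of them form a chain, since a chain has diameter at most $M$. Two cells of one group are therefore linked through fewer than $m$ components, and their distance is at most $M$.

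**Small clumps are rare.** Let $f(s)$ be the probability that the origin belongs to a clump of diameter exactly $s$. Every clump contains a pit, so $f(s)\le(2s+1)^dp$.

We claim that $f(s)\le e^{-\sqrt s}$ for $s_0\le s<m$, where $s_0$ does not depend on $p$. Let $n=\lfloor e^{\sqrt s}\rfloor$, so that $n\le L$ and $\log^2n\le s$. For large $s$, Theorem 3.2(2) shows that a cube of side $n$ contains no clump of diameter $s$ with probability at least $1/2$. Since $d\ge2$, for large $s$ this cube contains at least $e^{\sqrt s}$ disjoint cubes of side $2s+1$. Their centres belong to clumps of diameter $s$ independently. So $(1-f(s))^{e^{\sqrt s}}\ge1/2$, which gives the claim.

By dominated convergence,

$$\sigma:=\sum_{s<m}(2s+9)^df(s)\longrightarrow0.$$

**Claim (3).** If $0\in[W(S)]$ and all sites of $S$ are good, then the origin belongs to a clump of diameter less than $m$. This event does not depend on $S$, and it has probability at most $\sigma$.

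**Claim (1).** The cube of a site has side at most $L$. By Theorem 3.2(2), whp it contains no clump of diameter at least $m$.

Given a chain $U_1,\dots,U_m$ with diameters $s_i$, choose $x_i\in U_i$ such that each $x_{i+1}$ is within distance 4 of $U_i$. Then $\|x_{i+1}-x_i\|\le s_i+4$. The increasing events "$x_i$ belongs to a clump of diameter $s_i$" occur disjointly. Applying the BK inequality and summing over the $x_i$ and $s_i$, we bound the probability of a chain by $L^d\sigma^m\to0$. ∎

*Proof of Lemma 5.2.* Let $\alpha=o(1)$ be the probability that a site is bad. Sites at pairwise distance at least 7 are independent. Put

$$\rho=\lceil\ell^{-\varepsilon}g^{1/d}\rceil,\qquad J=\lceil e^{\rho^d}\log\ell\rceil,\qquad R=(2\rho+7)J.$$

Then $\log R=O(\ell^{-2\varepsilon}g+\log\log\ell)$. In particular $\log R=O(\ell^{1-2\varepsilon})$. If $N$ is finite, then also $R=N^{o(1)}$, so $4Rw<N$ for small $p$.

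**There are many refuges.** Call a site $u$ a *refuge* if all sites of $u+[-\rho,\rho]^d$ are good. By Harris's inequality, this has probability at least $(1-\alpha)^{(2\rho+1)^d}\ge e^{-\rho^d}$.

The $J$ candidate sites $(2\rho+7)ie_1$, $1\le i\le J$, are refuges independently. The number of refuges among them is binomial with mean $\xi\ge\log\ell$. Whp it is at least $\xi/2$.

**One of them is accessible.** Work in the plane of sites spanned by $e_1$ and $e_2$, and let $\Lambda=[-2R,2R]^2$. Any $k$ given sites of this plane are all bad with probability at most $\alpha^{k/169}$.

Call a site of $\Lambda$ *cut off* if no good path joins it to the boundary of $\Lambda$. Such a site is bad, or is surrounded by a bad $*$-circuit. The probability of being cut off is therefore at most

$$\alpha'=\alpha+\sum_{k\ge4}k8^k\alpha^{k/169}=o(1).$$

Being cut off is an increasing event, and being a refuge is a decreasing one. By Harris's inequality, the expected number of candidates that are both is at most $\alpha'\xi$. Whp there are fewer than $\xi/2$ of them. So whp some candidate refuge $u^*$ is not cut off, and neither is the origin.

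Whp there is also a good circuit in $\Lambda$ surrounding $[-R,R]^2$. Otherwise a bad $*$-path of at least $R$ sites would cross the annulus, which has probability $O(R8^R\alpha^{R/169})=o(1)$. The paths from $0$ and from $u^*$ to the boundary both meet this circuit. Hence a good path in $\Lambda$ joins $0$ to $u^*$.

**The region and the path.** Let $S$ consist of this good path and $u^*+[-\rho,\rho]^d$, and put $W=W(S)$. Then $W\subset[-4Rw,4Rw]^d$, which gives the bound on $|W|$. By Lemma 5.1, $W$ is $M$-clean, and whp $0\notin[W]$.

Join the cells $wu$ along the good path by straight segments. The resulting path $\Gamma$ has distance at least $3w/2$ from $W^c$. Its endpoint has distance at least $(\rho+2)w$ from $W^c$. If $v=0$, then $[W]$ is empty and we are done.

If $v=1$, consider a group that meets $\Gamma$. It has diameter at most $M=o(w)$, so it and its neighbours lie inside $W$. It is therefore closed under the marking rule of $\mathbb Z^d$, and (B1) applies to it. For each of its boxes, the cells at graph distance 1 or 2 from the box form a connected shell that is disjoint from $[W]$.

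Replace each passage of $\Gamma$ through a box by a detour in its shell. If $\Gamma$ ends in a box, stop just before the final entry. The new path avoids $[W]$ and stays within distance $M+2\le w/2$ of $\Gamma$, and its endpoint moves by at most that distance. It has the required properties. ∎

## D Filling times

*Proof of Lemma 6.1.*

**The case $v=0$.** Take $n=\lceil\ell^{1+\varepsilon}y^{1/d}\rceil$. The cube contains a pit except with probability $e^{-pn^d}\le\ell^{-y}$. If it does, it fills within time $dn\le F(y)$.

**The case $v\ge2$.** We use a standard doubling argument, cf. [4]. Put $n_*=\lceil\ell(1+\varepsilon)\rceil$, and let $u_i$ be the probability that a cube of side $2^in_*$ does not fill. By Theorem 3.2(1), $u_0\to0$.

Split a cube into $2^d$ equal subcubes, and suppose that all but one of them fill. The last one then has a marked neighbouring subcube in each of the $d\ge v+1$ coordinate directions, so it becomes marked, starting from its inner corner. Hence $u_{i+1}\le4^du_i^2$, and $u_i\le(4^du_0)^{2^i}$.

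Choose $i$ with $y\le2^i<2y$, and take $n=2^in_*$ and $\eta=4^du_0$. A cube that fills does so within $n^d\le F(y)$ steps.

**The case $v=1$.** Here the filling time must be nearly linear in the side. Put $k=\lceil p^{-3}\rceil$ and $K=2k=\ell^{o(1)}$. A *block* is a cube of side $K$, and a *round* is $K^d$ steps. A block is *marked* when all of its cells are.

*Step 1: open blocks and seeds.* Call a block *open* if each of its axis-parallel segments of $k$ cells contains a pit. A block fails to be open with probability $\alpha\le dK^d(1-p)^k=o(1)$.

A marked segment of $k$ cells causes any adjacent parallel segment that contains a pit to become marked. In an open block, one marked segment therefore spreads to a slab. Using segments in a second direction, it then spreads to the whole block. This gives the first of the following two rules. The second follows by marking outwards from where the two faces meet.

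- An open block that shares a face with a marked block is marked within one round.
- Any block that shares two perpendicular faces with marked blocks is marked within one round.

A *seed* is an open block that fills. Let $L=\lceil\ell^{1+\varepsilon}\rceil$. By Theorem 3.2(1) and (B2), with probability at least $1/2$ a cube of side $L$ contains a box that fills and has longest side in $[k,2k]$. By a union bound over translates, a given block contains such a box with probability at least $L^{-d}/2$. If the block is also open, it is a seed. By Harris's inequality, a block is a seed with probability $q\ge L^{-d}/4$.

*Step 2: crossings.* Consider a cube made of $b^d$ blocks. A *slice* is a $b\times b$ array of blocks obtained by fixing all but two block coordinates. A *crossing* is a path of blocks joining opposite sides of a slice.

Suppose that a slice has fewer than $b/2$ disjoint open crossings in one direction. By Menger's theorem and planar duality, some self-avoiding $*$-path crosses it in the other direction and contains fewer than $b/2$ open blocks. For small $p$, this has probability at most

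$$\sum_{j\ge b}b\,8^j2^j\alpha^{j/2}\le e^{-b}.$$

So, except with probability $d^2b^{d-2}e^{-b}$, every slice has at least $b/2$ disjoint open crossings in each direction. Since a slice has $b^2$ blocks, at least $b/4$ of these crossings have at most $4b$ blocks. Call those *short*.

Counting over a family of parallel slices, at least $b^d/4$ blocks lie on short open crossings. Given the set of open blocks, these are seeds independently, each with probability at least $q$. Except with probability $e^{-qb^d/4}$, one of them is a seed. Its crossing is then marked within $4b$ rounds.

*Step 3: filling a slice.* We claim that once any crossing of a slice is marked, the whole slice is marked within $6b$ more rounds. The marked crossing meets a short open crossing in the other direction, which becomes marked within $4b$ rounds. The union of the two is connected and meets every row and column.

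Let $x$ be a block outside this union. Take a minimal path $P$ in the union from the row of $x$ to the column of $x$. It lies in one closed quadrant at $x$, say the north-east one, and joins the two boundary rays of that quadrant.

Suppose that $x$ is still unmarked after another $2b$ rounds. By the second rule, its north or east neighbour was unmarked one round earlier. Iterating gives a north-east path from $x$ to the top or right side of the slice. This path has fewer than $2b$ steps, so all of its blocks were unmarked at a time when $P$ was already marked. But by planarity it meets $P$. This contradiction proves the claim.

*Step 4: filling the cube.* By Steps 2 and 3, one slice becomes marked, say in directions 1 and 2. Suppose that a full flat of blocks in directions $1,\dots,i$ is marked. Every slice in directions $i,i+1$ that meets this flat does so in a full line, which is a crossing. By Step 3, the flat in directions $1,\dots,i+1$ is marked $6b$ rounds later. The whole cube therefore fills within $6db$ rounds.

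Finally, take $b=\lceil\ell^{2\varepsilon}(\ell y^{1/d}+y)\rceil$. For small $p$, uniformly in $y\ge1$, the side $bK$ and the time $6dbK^d$ are both at most $F(y)$. Moreover $b\ge\ell^{2\varepsilon}y$ and $qb^d/4\ge\ell^\varepsilon y$, so the total failure probability is at most $\ell^{-y}$. ∎

## E The cost of travelling

*Proof of Lemma 6.2.* We establish two properties that the pits have whp, and then bound the lifetime of an arbitrary admissible policy.

**No nearby cell is very safe.** For finite $N$, the assumptions give $F(\log N)\le N$ when $p$ is small. Let $D$ be an integer with $3\le D\le N$. Every cell of $G$ lies in a cube inside $G$ whose side is given by Lemma 6.1 with $y=\log D$. We take a union bound over $D$ and over the cells with $\|x\|\le D$. Since $\sum_{D\ge3}(3D)^d\eta^{\log D}=o(1)$, whp

$$\tau(x)\le F(\log\min\{D,N\})\quad\text{for all integers }D\ge3\text{ and all }x\in G\text{ with }\|x\|\le D.\tag{3}$$

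**Every long journey is risky.** Let $n_0$ be the side given by Lemma 6.1 with $y=1$, and let $t_0=\lceil F(1)\rceil$. Tile $\mathbb Z^d$ by cubes of side $n_0$, and call a tile *fast* if it fills within time $t_0$. Tiles are fast independently, each with probability at least $1-\eta$. We have

$$\sum_{k\ge1}(2d)^k2^k\eta^{k/2}=o(1).$$

Hence whp, on every self-avoiding path of tiles starting at the tile of the origin, at least half of the tiles are fast.

**The bound.** Fix a configuration with both properties, and an admissible policy. Put

$$D_j=2^j\cdot4n_0t_0\lceil\mu^{-t_0}\rceil.$$

Suppose that the agent is alive at a cell with $\|x\|>D_j$. The tiles it has visited contain a self-avoiding path of $D_j/n_0$ tiles that starts at the tile of the origin. All tiles of this path lie within distance $D_j$ of the origin, and hence in $G$. At least half of them are fast, so $S_{t_0}\ge2^{j+1}t_0\lceil\mu^{-t_0}\rceil$. By Lemma 3.1(2), this has probability at most

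$$(1-\mu^{t_0})^{2^j\lceil\mu^{-t_0}\rceil}\le e^{-2^j}.\tag{4}$$

Choose the constant $\beta$ so that $\log D_0\le\beta F(1)$, and so that $\lceil t\rceil\mu^{-\lceil t\rceil}\le e^{\beta t}$ for all $t\ge1$. By (3), $\tau\le F(y_j)$ on $\{x\in G:\|x\|\le D_j\}$. By Lemma 3.1(2), after any history, the expected remaining time spent alive in this set is at most $e^{\beta F(y_j)}$.

The expected time spent alive in $\{\|x\|\le D_0\}$ is thus at most $e^{\beta F(y_0)}$. For $j\ge1$, (4) shows that the shell $\{D_{j-1}<\|x\|\le D_j\}$ is entered alive with probability at most $e^{-2^{j-1}}$. The expected time spent alive there is at most $\exp(\beta F(y_j)-2^{j-1})$. Summing over $j$ and taking the supremum over admissible policies proves the lemma. ∎
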